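# HIDDEN SUBPOPULATIONS UNDER DEPENDENT CENSORING: A SHARP IDENTIFICATION CONDITION AND OPTIMAL SPARSE ESTIMATION FOR MIXTURES OF ACCELERATED FAILURE TIME MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite mixtures of accelerated failure time models in which censoring may depend on both the hidden class and the failure time. The log failure and log censoring times are linear in continuous covariates, with class-specific slopes. The class label and the two errors are independent of the covariates, and their joint law is unspecified. The two slope vectors of a class determine a line. Under a nondegeneracy condition, satisfied by every error law with an analytic density, the slopes and the minimal number of classes are identified when these lines are distinct. For bounded covariates and finite follow-up, distinct lines are also necessary for identification at all such laws. Under quantitative versions of these conditions and bounds on low-dimensional projections of the design, an exhaustive-search estimator recovers the number of classes and attains the minimax rate $\{s\log(ed/s)/n\}^{1/2}$ for $s$-sparse slopes in dimension $d$. In fixed dimension we obtain an asymptotically normal estimator and a test for the number of classes.

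*Key words and phrases.* Competing risks, dependent censoring, finite mixture of AFT models, identifiability, variable selection.

## 1. Introduction

Patients with the same diagnosis often belong to unrecorded subtypes in which different covariates affect survival. Shokoohi et al. (2019) proposed penalized mixtures of accelerated failure time (AFT) models for this situation. In ovarian cancer data they found two classes, one more aggressive than the other, with disjoint sets of active genes. Their theory assumes parametric errors, a fixed dimension and independent censoring. They left open identification with unspecified errors in the presence of covariates and censoring, and testing for the number of classes.

Independent censoring is hard to defend once hidden classes are admitted. A subtype that hastens recurrence may also hasten dropout or death from other causes. Without further structure, neither dependence between failure and censoring [Tsiatis (1975)] nor residual heterogeneity [Liu (2026)] can be learned from survival data. We ask when covariates allow the two to be told apart.

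For uncensored responses, semiparametric mixtures were studied by Hunter, Wang and Hettmansperger (2007), Hunter and Young (2012), Kitamura and Laage (2018) and Ma et al. (2021). Zhang et al. (2020) treat high-dimensional mixed linear regression. Latent class hazard models for informative censoring were developed by van Baardewijk et al. (2013) and Rowley et al. (2015). They attribute the dependence to the latent heterogeneity, whereas we leave it unrestricted within each class as well.

For dependent risks with a single set of covariate effects, identification results include Heckman and Honoré (1989), Abbring and van den Berg (2003) and Shih, Lo and Wilke (2026). The closest work is Lee and Lewbel (2013). They identify a one-class AFT competing risks model, with nonparametric regression functions, under a rank condition. We take the regression functions to be linear and allow an unknown number of classes. We know of no earlier identification theorem or convergence rate for this model.

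The answer is simplest when covariates do not affect censoring. Under a nondegeneracy condition, classes whose effect vectors are nonzero and point along different axes can be recovered, whatever the dependence. Classes whose effect vectors are proportional cannot be recovered in general, and dependent censoring can imitate them exactly.

Several tools are borrowed. The one-class identity (S.2) is of the kind used by Lee and Lewbel (2013). Removing ridge functions by directional derivatives is classical [Diaconis and Shahshahani (1984)], and Kitamura and Laage (2018) also eliminate components one at a time. Our weights adapt Hirshberg and Wager (2021), our sparse estimator is a tournament in the sense of Birgé (2006), and our test is an overidentification test [Hansen (1982)].

Section 2 gives the model, the method and the results. Section 3 discusses their scope. All proofs are in the Supplementary Material that follows it.

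## 2. Model and method

### 2.1. A mixture with dependent censoring

Let $Z\in\mathbb R^d$ be the covariates and $\kappa\in\{1,\dots,K\}$ the hidden class. The log failure and log censoring times are

$$Y=\beta_\kappa^\top Z+\varepsilon,\qquad C=\gamma_\kappa^\top Z+\eta,\qquad (\kappa,\varepsilon,\eta)\ \text{independent of }Z. \tag{2.1}$$

We observe $n$ independent copies of $(T,\delta,Z)$, where $T=\min(Y,C)$ and $\delta=1\{Y\le C\}$. Follow-up may stop at a fixed time $\tau\le\infty$. The model of Shokoohi et al. (2019) has $\gamma_k=0$, parametric $\varepsilon$, and $\eta$ independent of $(\kappa,\varepsilon)$.

Write $\mu_k=P\{\kappa=k,(\varepsilon,\eta)\in\cdot\}$. This is an arbitrary nonzero measure on $\mathbb R^2$, and its mass is the class probability. Put

$$H_k(u_1,u_2)=\mu_k\{\varepsilon>u_1,\eta>u_2\},\qquad \theta_k=(\beta_k,\gamma_k),\qquad \theta=(\theta_1,\dots,\theta_K).$$

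All models have at most $\bar K$ classes, and $m=2\bar K$.

Fix an open interval $J\subset(-\infty,\tau)$ and the open ball $B$ of radius $\rho\le\infty$ about the origin. We assume that $Z$ has a positive density on $B$. The law of the data then determines

$$M\Psi=\int_B E\{\Psi(T,\delta,z)\mid Z=z\}\,dz$$

for bounded $\Psi$ whose support in $(t,z)$ is a compact subset of $J\times B$. Two models are *equivalent* if they have the same $M$. If $J=(-\infty,\tau)$ and $Z\in B$ almost surely, this means that they generate the same data.

### 2.2. Identification

Let $\ell_k$ be the affine hull of $\{\beta_k,\gamma_k\}$. When $\beta_k\ne\gamma_k$, let $\nu_k=(\beta_k-\gamma_k)/|\beta_k-\gamma_k|$ and

$$h_k(t,x)=P(T>t,\kappa=k\mid Z=x\nu_k)=H_k(t-x\beta_k^\top\nu_k,\ t-x\gamma_k^\top\nu_k).$$

Write $D_w$ for the derivative along $w$, in the sense of distributions, and put $W=J\times(-\rho,\rho)$.

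**C1.** $\beta_k\ne\gamma_k$ for every $k$, and the lines $\ell_1,\dots,\ell_K$ are distinct.

**C2.** For every $k$ and all nonzero $w_1,\dots,w_m\in\mathbb R^2$, $D_{w_1}\cdots D_{w_m}h_k$ does not vanish identically on $W$.

If all $\gamma_k=0$, C1 says that the $\beta_k$ are nonzero and no two are proportional. Condition C2 plays the role of a rank condition. It excludes, for example, a class that is never censored.

**PROPOSITION 1.** *Let $\beta_k\neq\gamma_k$. Class $k$ satisfies C2, for every $m$, in each of the following cases.*

(i) *$J=\mathbb R$ and $\rho=\infty$, with $\mu_k$ arbitrary.*

(ii) *$\mu_k$ has a real-analytic density on $\mathbb R^2$.*

(iii) *$J=(-\infty,\tau)$ and, within the class, $\varepsilon$ and $\eta$ are independent, $\varepsilon$ has a real-analytic density, and $P(\eta<\tau)>0$.*

Case (iii) covers log-normal, Weibull and log-logistic classes with independent censoring during follow-up.

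**THEOREM 1.** *Let a model satisfy C1 and C2. Consider any equivalent model, with $K'\le\bar K$ classes and arbitrary slopes and error laws.*

(a) *Every $\ell_k$ is the line of some class of the second model. In particular $K'\ge K$.*

(b) *If $K'=K$, then $\theta'=\theta$ after relabelling. The equality $K'=K$ holds whenever the second model also satisfies C1 and C2.*

(c) *Suppose $K'=K$. If $J=\mathbb R$ and $\rho=\infty$, or if both models have real-analytic error densities, then also $\mu_k'=\mu_k$ for all $k$.*

Part (c) identifies the class probabilities, the uncensored survival curves and the dependence between failure and censoring.

For the converse we use a tail condition.

**T.** On each set $\{|u_1-u_2|\le R,\ u_1\le R\}$, the density of $\mu_k$ is at least a positive multiple of $e^{u_1}$, and each derivative of $H_k$ of positive order is $O(e^{u_1})$.

The bivariate logistic distribution function $F=(1+e^{-u_1}+e^{-u_2})^{-1}$ of Gumbel (1961) satisfies T. Its density is $2e^{-u_1-u_2}F^3$, and its derivatives are $F$ times polynomials in the bounded functions $e^{-u_i}F$. The density is analytic, so C2 holds too.

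**THEOREM 2.** *Let $\rho<\infty$. Suppose that the classes mentioned below have $\beta_k\ne\gamma_k$ and smooth positive error densities. Suppose also that either $J$ is bounded, or $J=(-\infty,\tau)$ with $\tau<\infty$ and these classes satisfy T.*

(a) *Let $\ell_1=\ell_2$ and $\theta_1\ne\theta_2$. Then every quadruple of points of this line close enough to $(\beta_1,\gamma_1,\beta_2,\gamma_2)$ gives the slopes of classes 1 and 2 in some equivalent model. The other classes are unchanged.*

(b) *A single class can be replaced by two classes on its line with different slopes, so that the resulting model is equivalent.*

Thus, let $Z$ lie in a bounded ball $B$, let $J=(-\infty,\tau)$ with $\tau<\infty$, and let the pairs $\theta_k$ be distinct with $\beta_k\ne\gamma_k$. *The data determine $\theta$ among $K$-class models, for all error laws satisfying C2, if and only if the lines are distinct.*

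### 2.3. Moment equations and weights

From now on in the main text, $J$ and $\rho$ are bounded and $A\ge1$ is a known constant.

Let $Q$ be a $d\times r$ matrix with orthonormal columns whose range contains the slopes of a candidate $\theta$. We use the coordinates $y=Q^\top z$ for covariates and slopes, and $B$ then denotes the ball of radius $\rho$ in $\mathbb R^r$.

Put $a_k=(1,-\beta_k)$ and $b_k=(1,-\gamma_k)$. Let $P_k$ be the orthogonal projection of $\mathbb R^{1+r}$ onto $\{a_k,b_k\}^\perp$, and let $e_0,\dots,e_r$ be the standard basis. For $\psi\in C_c^\infty(J\times B)$, let $\mathcal A(\theta)\psi$ be the vector of all the functions

$$\big[\partial_{y_i}+\{\delta\beta_{li}+(1-\delta)\gamma_{li}\}\partial_t\big]\prod_{j\ne l}D_{P_je_{i_j}}\psi(t,y). \tag{2.2}$$

Here $l$ ranges over the classes of $\theta$, $1\le i\le r$ and $0\le i_j\le r$. The bracket removes class $l$ and the product removes the others. Hence

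$$g(\theta,\psi)=M\{\mathcal A(\theta)\psi\}$$

vanishes at the true slopes, whatever the error laws (Lemma S1).

The functional $M$ integrates against Lebesgue measure, and the density of $Z$ is unknown. We avoid estimating it. Let $\mathcal E$ consist of the intersections of $B$ with at most $r+2$ open or closed half-spaces. With $y_i=Q^\top Z_i$, set

$$\operatorname{disc}(\omega)=\sup_{E\in\mathcal E}\Big|\frac1n\sum_i\omega_i1_E(y_i)-\operatorname{vol}(E)\Big|.$$

Let $\omega$ minimize $n\operatorname{disc}(\omega)^2+n^{-1}\sum_i\omega_i^2$ over $[0,2A]^n$. Define

$$\hat M\Psi=\frac1n\sum_i\omega_i\Psi(T_i,\delta_i,y_i),\qquad \hat g(\theta,\psi)=\hat M\{\mathcal A(\theta)\psi\}.$$

Let $\mathcal T$ be the set of $\psi\in C_c^\infty(J\times B)$ whose derivatives of order at most $\bar K+r+1$ are bounded by one.

*The sparse estimator.* Fix $1\le s\le d$ and put $\lambda=\{s\log(ed/s)/n\}^{1/2}$. Let $\Theta_{K'}$ be the set of configurations of $K'$ pairs of $s$-sparse vectors of norm at most $A$, with $|\beta_k-\gamma_k|\ge1/A$. Put

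$$|\theta_k-\theta'_l|=\max(|\beta_k-\beta_l'|,|\gamma_k-\gamma_l'|),\qquad \operatorname{dist}(\theta,\theta')=\min_\sigma\max_k|\theta_k-\theta'_{\sigma(k)}|,$$

where $\sigma$ ranges over permutations. Let $\mathcal N_{K'}$ be a maximal $\lambda$-separated subset of $\Theta_{K'}$, and let $\mathcal N=\bigcup_{K'\le\bar K}\mathcal N_{K'}$.

For each unordered pair $\theta,\theta'\in\mathcal N$, fix a $Q$ whose range is the span of all their slopes, so that $r\le4\bar K$. Using this $Q$, define

$$D(\theta\mid\theta')=\sup_{\psi\in\mathcal T}|\hat g(\theta,\psi)|.$$

Let $\hat K$ be the least $K'$ for which some $\theta\in\mathcal N_{K'}$ has $\max_{\theta'\in\mathcal N}D(\theta\mid\theta')\le\sqrt\lambda$. Take $\hat K=\bar K$ if there is none. Finally, let $\hat\theta$ minimize over $\theta\in\mathcal N_{\hat K}$ the radius

$$\max\{\operatorname{dist}(\theta,\theta'):\theta'\in\mathcal N_{\hat K},\ D(\theta'\mid\theta)\le D(\theta\mid\theta')\}. \tag{2.3}$$

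### 2.4. Large sample properties

Define $\operatorname{sep}(k,\ell)$ as the larger of the distances from $\beta_k$ and $\gamma_k$ to $\ell$. Let $\mathcal P$ be the class of models with $K\le\bar K$ that satisfy the following conditions.

**R1.** $\theta\in\Theta_K$, and $\operatorname{sep}(k,\ell_j)\ge1/A$ for $j\ne k$.

**R2.** For each $k$ and all unit vectors $w_1,\dots,w_m$, some $\varphi\in C_c^\infty(W)$ satisfies $|\int h_kD_{w_1}\cdots D_{w_m}\varphi|\ge1$. Its derivatives of order at most $4m$ are bounded by $A$, and its support is at distance at least $1/A$ from the boundary of $W$.

**R3.** Whenever $Q$ has $r\le4\bar K$ orthonormal columns and at most $4\bar Ks$ nonzero rows, $Q^\top Z$ has a density $p_Q$ with $p_Q\ge1/A$ on $B$. If $r\le2$, also $p_Q(y)\le A(1+|y|)^{-4}$.

By compactness of the unit circle, C2 is witnessed by finitely many $\varphi$. Hence any model with $s$-sparse slopes satisfying C1 and C2 satisfies R1 and R2 for some $A$. For large $A$, R3 holds for centred Gaussian designs whose sparse eigenvalues are bounded away from zero and infinity. No moments or smoothness are required of the errors.

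**THEOREM 3.** *There are $c,L>0$, depending only on $(\bar K,A,J,\rho)$, such that the following hold when $\lambda\le c$.*

(a) *For every model in $\mathcal P$ and every $x\ge0$,*

$$P(\hat K\ne K)\le Le^{-c\sqrt n},\qquad P\big\{\hat K=K,\ \operatorname{dist}(\hat\theta,\theta)>L(\lambda+\sqrt{x/n})\big\}\le Le^{-x}.$$

(b) *Suppose that $\lambda\to0$, $t_n/\lambda\to\infty$, and all nonzero slope coefficients exceed $2t_n$ in absolute value. Then thresholding $\hat\theta$ at $t_n$ recovers the support of every $\beta_k$ and $\gamma_k$ with probability tending to one.*

(c) *If $s\ge2$ and $A$ is large enough in terms of $(\bar K,J,\rho)$, every estimator has error at least $c\lambda$ with probability at least $c$ for some model in $\mathcal P$. This remains true if $\kappa$, $Y$ and $C$ are all observed.*

For inference, fix $d$ and the model, and take $s=d$ and $Q=I$. Choose $\psi_1,\psi_2,\ldots\in C_c^\infty(J\times B)$ whose span is dense in that space for the $C^{\bar K}$ norm. Let $\Psi_\theta$ stack $\mathcal A(\theta)\psi_1,\dots,\mathcal A(\theta)\psi_q$, and write $g(\theta)=M\Psi_\theta$ and $\hat g(\theta)=\hat M\Psi_\theta$.

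For a hypothesized order $K_0$, let $\tilde\theta$ minimize $|\hat g|^2$ over $\Theta_{K_0}$. Let $\hat\Gamma$ be the Jacobian of $\hat g$ at $\tilde\theta$, and let $\hat\Pi$ be the orthogonal projection onto its range. Partition $B$ by cubes of side $\zeta_n$, where $\zeta_n\to0$ and $n\zeta_n^d\to\infty$. Let $\hat r_i$ be the $i$th value of $\Psi_{\tilde\theta}$ minus the sample average in its cell, with $\hat r_i=0$ if $Z_i\notin B$. Put $\hat\Sigma=n^{-1}\sum_i\omega_i^2\hat r_i\hat r_i^\top$.

We reject $K=K_0$ if $n|\hat g(\tilde\theta)|^2$ exceeds the $1-\alpha$ quantile of $|(I-\hat\Pi)\xi|^2$, where $\xi\sim N(0,\hat\Sigma)$.

**THEOREM 4.** *Assume C1, C2, that $\theta$ is interior to $\Theta_K$, and that $Z$ has density $p\ge1/A$ on $B$. There is a $q_0$, depending on the model, such that the following hold for each fixed $q\ge q_0$.*

(a) *If $K_0=K$, the Jacobian $\Gamma$ of $g$ at $\theta$ has full column rank. After relabelling,*

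$$\sqrt n(\tilde\theta-\theta)\to_dN(0,\Gamma^+\Sigma\Gamma^{+\top}),\qquad \Gamma^+=(\Gamma^\top\Gamma)^{-1}\Gamma^\top,\quad \Sigma=\int_B\frac{\operatorname{Var}(\Psi_\theta\mid Z=z)}{p(z)}\,dz.$$

*Moreover $\hat\Gamma\to_p\Gamma$ and $\hat\Sigma\to_p\Sigma$. If $(I-\Gamma\Gamma^+)\Sigma\ne0$, the test has asymptotic level $\alpha$.*

(b) *If $K_0<K$, the test rejects with probability tending to one.*

Together, Theorems 3 and 4 give an oracle property. Suppose that the model lies in $\mathcal P$ with fixed $s$ and $\log d=o(n)$. Suppose also that the submodel on the active covariates is fixed and satisfies the assumptions of Theorem 4. Select the order and the supports by Theorem 3(b), with $t_n=\sqrt\lambda$, and refit with the selected zeros imposed. With probability tending to one, the result equals the refit that knows the order and supports. It is asymptotically normal, because the proof of Theorem 4 is unchanged when $\theta$ is restricted to a linear subspace.

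## 3. Closing remarks and conclusions

Under the conditions above, hidden classes that differ in *which* covariates act can be found without independent censoring or parametric errors. Only constants are lost in the rate. Classes that differ only in *how strongly* the same combination acts can be artefacts of dependent censoring. The disjoint gene sets reported by Shokoohi et al. (2019) are of the first kind, provided methylation does not affect censoring. We have not reanalysed those data.

The model has real restrictions. Covariates are continuous, they do not affect class membership, and they affect censoring only through (2.1). Classes with $\beta_k=\gamma_k$, including a class in which no covariate acts, fall outside C1. The constants deteriorate as lines approach one another. The estimator (2.3) is not computationally feasible for large $d$, and we do not claim that $\tilde\theta$ is semiparametrically efficient.

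## SUPPLEMENTARY MATERIAL

The constants $c$ and $L$ may change from line to line.

### S1. Moment identities and stability

We work in $\mathbb R^r$, as in Section 2.3. The window may be unbounded in S1 and S2. Put $\Lambda_kv=(a_k^\top v,b_k^\top v)$ and

$$S_k(t,y)=H_k(\Lambda_k(t,y)),\qquad M_{jk}\chi=\int E[\chi(T,y)1\{\delta=j,\kappa=k\}\mid y]\,dy.$$

For $\chi\in C_c^\infty$ and $v\in\mathbb R^{1+r}$,

$$M_{jk}(D_v\chi)=0\quad\text{if }\Lambda_kv=0, \tag{S.1}$$

$$\int S_kD_v\chi=(a_k^\top v)M_{1k}\chi+(b_k^\top v)M_{0k}\chi. \tag{S.2}$$

To see this, fix the errors and regard $T$ and $\delta$ as functions of $y$. If $\Lambda_kv=0$, translation by $v$ preserves the graph of $T$, the value of $\delta$ and the measure $dy$. This gives (S.1). Next, $T$ is Lipschitz, with gradient $\delta\beta_k+(1-\delta)\gamma_k$ almost everywhere. The divergence theorem on $\{t<T(y)\}$ gives (S.2). Both identities are then averaged over $\mu_k$.

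Apply (S.2) to $\partial_{y_i}\chi$ with $v=e_0$, and to $\partial_t\chi$ with $v=e_i$. The two left sides agree. Hence, for real numbers $\beta',\gamma'$,

$$M_{1k}(\partial_{y_i}\chi+\beta'\partial_t\chi)+M_{0k}(\partial_{y_i}\chi+\gamma'\partial_t\chi)=(\beta'-\beta_{ki})M_{1k}\partial_t\chi+(\gamma'-\gamma_{ki})M_{0k}\partial_t\chi. \tag{S.3}$$

**LEMMA S1.** *Under any model with slopes $\theta$, $g(\theta,\psi)=0$ for all $\psi$.*

PROOF. In (2.2), class $l$ contributes zero by (S.3). Each class $j\ne l$ contributes zero by (S.1), since the derivatives commute. □

Write $\Delta(\theta')=\sup_{\psi\in\mathcal T}|g(\theta',\psi)|$.

**LEMMA S2.** *Let the model satisfy C1 and C2, and let $\theta'$ have $K'\le\bar K$ classes. For all $k$ and $l$,*

$$|\theta_k-\theta'_l|\prod_{j\ne l}\operatorname{sep}(k,\ell'_j)\le L\,\Delta(\theta'). \tag{S.4}$$

*The constant depends only on the model, $r$ and a bound on the slopes of $\theta'$. Under R1 and R2, with $r\le4\bar K$ and slopes of $\theta'$ bounded by $A$, it depends only on $(\bar K,A,J,\rho)$.*

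PROOF. Assume that the left side is positive.

*Directions.* Let $\ell$ be the affine hull of a pair $(\beta,\gamma)$, with $\operatorname{sep}(k,\ell)>0$. Take whichever of $\beta_k,\gamma_k$ is farther from $\ell$, and let $u$ be the unit vector pointing to it from its projection on $\ell$. Then $v=(\beta^\top u,u)$ is orthogonal to $(1,-\beta)$ and $(1,-\gamma)$. Also $|v|\le L$ and $|\Lambda_kv|\ge\operatorname{sep}(k,\ell)$.

For each true class $j\ne k$ this gives a vector $v_j$ with $\Lambda_jv_j=0$ and $|\Lambda_kv_j|\ge c$.

For each class $j\ne l$ of $\theta'$, the corresponding $v$ satisfies $v=P_j'v$. Expanding $v$ in the basis gives an index $i_j$ with $|\Lambda_kP_j'e_{i_j}|\ge c\operatorname{sep}(k,\ell_j')$.

Finally, choose $i$ so that $(\beta'_{li}-\beta_{ki},\gamma'_{li}-\gamma_{ki})$ has norm at least $c|\theta_k-\theta_l'|$. Since $\beta_k\ne\gamma_k$, this vector equals $\Lambda_kw$ for some $w$.

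*Test function.* Write $y=x\nu_k+y^\perp$ with $y^\perp\perp\nu_k$. For $\varphi\in C_c^\infty(W)$, put

$$\psi(t,y)=\varphi(t-\beta_k^\top y^\perp,x)\,\phi(y^\perp),\qquad \tilde\psi=\partial_t^{\,m-K-K'}\prod_{j\ne k}D_{v_j}\psi.$$

Here $\phi$ is a smooth bump of integral one, with support so small that $\psi$ is supported in $J\times B$. Under R1 and R2, radius $1/(2A^2)$ suffices. If $r=1$, omit $\phi$.

Consider the component of $g(\theta',\tilde\psi)$ with the indices chosen above. Every true class other than $k$ contributes zero, by (S.1). By (S.3) and (S.2), class $k$ contributes

$$\int S_k\,D_w\,\partial_t\prod_{j\ne l}D_{P_j'e_{i_j}}\tilde\psi .$$

This expression contains exactly $m$ directional derivatives of $\psi$.

Since $S_k$ is a function of $\Lambda_k(t,y)$, each direction can be replaced by the vector in $\operatorname{span}\{(1,0),(0,\nu_k)\}$ with the same image under $\Lambda_k$. The new vector has length at least $c$ times the length of that image. Also $\beta_k^\top y^\perp=\gamma_k^\top y^\perp$, so $S_k(t,y)=h_k(t-\beta_k^\top y^\perp,x)$. The integral therefore equals

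$$\int h_kD_{w_1}\cdots D_{w_m}\varphi,$$

where $\prod_i|w_i|$ is at least $c$ times the left side of (S.4).

Choose $\varphi$ from the finite family witnessing C2, or as in R2. The integral is then at least $c\prod_i|w_i|$ in absolute value, and $\tilde\psi/L\in\mathcal T$. In the uniform case, the last fact uses derivatives of $\varphi$ of order at most $m+\bar K+r\le4m$. □

**LEMMA S3.** *In the setting of Lemma S2, $\Delta(\theta')\ge c$ if $K'<K$, and $\Delta(\theta')\ge c\operatorname{dist}(\theta,\theta')$ if $K'=K$. The constant has the same dependence as in Lemma S2.*

PROOF. There is a $c_0>0$ such that no $\ell$ has both $\operatorname{sep}(k,\ell)\le c_0$ and $\operatorname{sep}(j,\ell)\le c_0$ with $j\ne k$. Indeed, suppose both hold with $c_0$ small. The projections of $\beta_j$ and $\gamma_j$ on $\ell$ are then at least $c$ apart. So the projections of $\beta_k$ and $\gamma_k$ are affine combinations of them with bounded coefficients. This gives $\operatorname{sep}(k,\ell_j)\le Lc_0$, which is false for small $c_0$.

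Let $l(k)$ minimize $\operatorname{sep}(k,\ell'_l)$. Since $|\theta_k-\theta_l'|\ge\operatorname{sep}(k,\ell_l')$, (S.4) gives $\operatorname{sep}(k,\ell'_{l(k)})^{K'}\le L\Delta(\theta')$.

If $\Delta(\theta')$ is below a small constant, the map $k\mapsto l(k)$ is therefore injective. This is impossible when $K'<K$. When $K'=K$ it is a bijection, so $\operatorname{sep}(k,\ell_j')>c_0$ for $j\ne l(k)$. Then (S.4) gives $|\theta_k-\theta'_{l(k)}|\le L\Delta(\theta')$.

If $\Delta(\theta')$ is not small, both claims hold because the slopes are bounded. □

### S2. Proofs of the identification results

We use one fact repeatedly. A finite signed measure on $\mathbb R^2$ that is annihilated by a product of nonzero directional derivatives is zero. Its Fourier transform is continuous and vanishes outside finitely many lines.

PROOF OF PROPOSITION 1. The function $h_k$ is $H_k$ composed with an invertible linear map. If C2 fails, such a product annihilates $H_k$ on the image $\Omega$ of $W$. It then also annihilates $\mu_k=\partial_1\partial_2H_k$ on $\Omega$.

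In case (i), $\Omega=\mathbb R^2$. In case (ii), the identity extends to $\mathbb R^2$ by analyticity. Either way $\mu_k=0$, a contradiction.

In case (iii), $H_k$ is a multiple of $F(u_1)G(u_2)$, where $F$ and $G$ are survival functions. So

$$\sum_{j=0}^mp_jF^{(j)}(u_1)G^{(m-j)}(u_2)=0\quad\text{on }\Omega,$$

with some $p_j\ne0$. The functions $F^{(j)}$ are linearly independent on every interval. Otherwise, by analyticity, the density of $\varepsilon$ would solve a constant-coefficient differential equation on $\mathbb R$, and its Fourier transform would vanish.

Testing in $u_2$ on small rectangles now shows that $G^{(m-j)}=0$ on $(-\infty,\tau)$. A bounded polynomial on a half-line is constant. This contradicts $P(\eta<\tau)>0$. □

PROOF OF THEOREM 1. By equivalence and Lemma S1 applied to the second model, $\Delta(\theta')=0$.

In (S.4), take $l$ to minimize $\operatorname{sep}(k,\ell_l')$. Some separation must then vanish, that is, $\ell'_l=\ell_k$ for some $l$. This proves (a).

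If $K'=K$, each $\ell_k$ is the line of exactly one class $l$. The product in (S.4) is then positive, so $\theta_l'=\theta_k$. The last claim of (b) follows from (a) by symmetry.

For (c), equivalence and (S.2) give $\partial_t\sum_j(S_j-S_j')=0$ on $J\times B$. Apply $\prod_{j\ne k}D_{v_j}$, with $v_j$ as in Lemma S2. Only class $k$ remains. So a product of nonzero directional derivatives annihilates $H_k-H_k'$, and hence $\mu_k-\mu_k'$, on the open set $\Lambda_k(J\times B)$. Either this set is $\mathbb R^2$, or the identity extends by analyticity. Thus $\mu_k=\mu_k'$. □

PROOF OF THEOREM 2. *Reduction to two variables.* Write the common line as $\beta_0+\mathbb R\nu$ with $|\nu|=1$. Write $\beta_k=\beta_0+\bar\beta_k\nu$ and $\gamma_k=\beta_0+\bar\gamma_k\nu$. Replace $t$ by $t-\beta_0^\top z$ and put $x=\nu^\top z$. The window maps into a rectangle $\mathcal R=\tilde J\times[-\rho,\rho]$, where $\tilde J$ is bounded or a left half-line according as $J$ is. Put

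$$S_k(t,x)=H_k(t-\bar\beta_kx,t-\bar\gamma_kx),\qquad X_k=\frac{\partial_x+\bar\gamma_k\partial_t}{\bar\gamma_k-\bar\beta_k}.$$

By (S.2), $M_{1k}$ has density $-X_kS_k$ and $M_{0k}+M_{1k}$ has density $-\partial_tS_k$. It therefore suffices to preserve $S_1+S_2$ and $X_1S_1+X_2S_2$ on $\mathcal R$. Note that $(\bar\beta_k,\bar\gamma_k)\mapsto X_k$ is injective and a local diffeomorphism.

Let $\chi$ be a smooth cutoff with bounded derivatives, equal to one on $\mathcal R$ and supported within distance one of it. Put $\vartheta(t)=1$ in the bounded case and $\vartheta(t)=e^t$ otherwise. Call a function *small* if it and its first two derivatives are $O(\epsilon\vartheta)$ on the support of $\chi$. Here $\epsilon$ is the size of the perturbation of the slopes.

*Solving for the perturbation.* For (a), let $X_k'$ correspond to the new slopes. The constant vector field $V=X_1'-X_2'$ is bounded away from zero when $\epsilon$ is small. The function

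$$R=(X_1-X_1')S_1+(X_2-X_2')S_2$$

is small. If the $t$-component of $V$ is nonnegative, put

$$U(p)=\int_0^\infty(\chi R)(p-\sigma V)\,d\sigma.$$

Otherwise put $U(p)=-\int_0^\infty(\chi R)(p+\sigma V)\,d\sigma$. In both cases $VU=R$ on $\mathcal R$.

Along the path of integration $t$ does not increase. Either the path leaves the support of $\chi$ in bounded time, or $t$ decreases at a rate bounded below and $\vartheta$ decays exponentially. Hence $U$ is small.

The functions $S_1'=S_1+U$ and $S_2'=S_2-U$ satisfy $S_1'+S_2'=S_1+S_2$ and $X_1'S_1'+X_2'S_2'=X_1S_1+X_2S_2$ on $\mathcal R$.

*Realizing it by error laws.* Put

$$E_k=\chi\,\{S_k'-H_k(t-\bar\beta'_kx,t-\bar\gamma_k'x)\},$$

which is small. Regard $E_k$ as a function of $(u_1,u_2)=(t-\bar\beta_k'x,t-\bar\gamma_k'x)$, and add $\partial_1\partial_2E_k$ to the density of $\mu_k$. On the support of $E_k$, the original density is at least $c\vartheta$. So the new density is positive for small $\epsilon$.

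The support of $E_k$ is bounded above in both coordinates, and $E_k\to0$ at $-\infty$. The new measure therefore has the same mass and has survival function $H_k+E_k$. With the new slopes, this equals $S_k'$ on $\mathcal R$. This proves (a).

For (b), split the class into equal halves, so that $S_1=S_2$ and $X_1=X_2=X$. Take $X'_1=X+\epsilon V$ and $X_2'=X-\epsilon V$ for any $V\ne0$. Then $R=0$, and the last step applies with $U=0$. □

### S3. The weighted empirical measure

Let $P_n$ be the empirical measure and $\mathbb G_n=\sqrt n(P_n-P)$. We use the bracketing maximal inequalities in van der Vaart (1998, Lemma 19.34 and Corollary 19.35) in the following form. Suppose a uniformly bounded class has $L^2(P)$ bracketing numbers at most $(L/\epsilon)^L$. Then $E\sup|\mathbb G_n|\le L$. If all its members have norm at most $\sigma$, then also $\limsup_nE\sup|\mathbb G_n|\le L\sigma\sqrt{\log(L/\sigma)}$.

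The class $\mathcal E$ has polynomial bracketing numbers in $L^2(B,dy)$, obtained by discretizing and shifting the half-spaces. Put $\omega^\circ=1_B/p_Q$. Then $\omega^\circ\le A$, $P(\omega^\circ f)=\int_Bf$ and $P(\omega^\circ f)^2\le A\int_Bf^2$.

Let $\mathcal F$ be the set of $\Psi$ such that, for $j=0,1$, $\Psi(\cdot,j,\cdot)\in C_c^\infty(J\times B)$ and $|\partial_t\partial_{y_1}\cdots\partial_{y_r}\Psi|\le1$. For $\psi\in\mathcal T$ and bounded slopes, the components of $\mathcal A(\theta)\psi$ lie in $L\mathcal F$.

**LEMMA S4.** *Suppose that the true slopes lie in the range of $Q$ and that $p_Q\ge1/A$ on $B$. Then*

$$\sup_{\Psi\in\mathcal F}\Big|\frac1n\sum_i\omega_iE(\Psi\mid y_i)-M\Psi\Big|\le L\operatorname{disc}(\omega), \tag{S.5}$$

$$P\Big\{\sup_{\Psi\in\mathcal F}|\hat M\Psi-M\Psi|>L(1+\sqrt x)/\sqrt n\Big\}\le2e^{-x}. \tag{S.6}$$

*The constant depends only on $(r,A,J,\rho)$.*

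PROOF. Each $\Psi\in\mathcal F$ is the integral of the indicators

$$I_{j,t,y'}=1\{\delta=j,\ T\le t,\ y\in B,\ y\le y'\}$$

against a density bounded by one in absolute value, over $(j,t,y')\in\{0,1\}\times J\times[-\rho,\rho]^r$. For fixed $(\kappa,\varepsilon,\eta)$, such an indicator is, as a function of $y$, the indicator of a set in $\mathcal E$ or of the empty set. Averaging over the latent variables gives (S.5).

By the definition of $\omega$, $\operatorname{disc}(\omega)\le\operatorname{disc}(\omega^\circ)+A/\sqrt n$. The maximal inequality and the bounded differences inequality show that this is at most $L(1+\sqrt x)/\sqrt n$ with probability at least $1-e^{-x}$.

The remaining error is at most the $L^1(j,t,y')$ norm of $P_n[\omega\{I_{j,t,y'}-E(I_{j,t,y'}\mid y)\}]$. Given the covariates, the weights are fixed and the summands are independent and centred. A pointwise variance bound shows that the conditional mean of this norm is at most $L/\sqrt n$. Changing one observation changes the norm by at most $L/n$. The bounded differences inequality completes the proof. □

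**LEMMA S5.** *In the setting of Theorem 4, $\sqrt n\operatorname{disc}(\omega)\to_p0$ and $P_n(\omega-\omega^\circ)^2\to_p0$.*

PROOF. Partition $B$ by dyadic cubes of a fixed side $\zeta$, and let $\pi_\zeta$ denote Lebesgue averaging over the cells. On a cell $G$, put

$$\tilde\omega=\omega^\circ\operatorname{vol}(G)/P_n(\omega^\circ1_G),$$

and put $\tilde\omega=0$ outside $B$. The finitely many ratios tend to one. So $\tilde\omega$ is feasible with probability tending to one, and $P_n\tilde\omega^2\to_pP\omega^{\circ2}$. Summing over cells gives, uniformly in $E\in\mathcal E$,

$$\sqrt n\{P_n(\tilde\omega1_E)-\operatorname{vol}(E)\}=\mathbb G_n\{\omega^\circ(1_E-\pi_\zeta1_E)\}+o_p(1).$$

The function in braces on the right vanishes on cells that miss the hyperplanes bounding $E$. Its squared norm is thus at most $L\zeta$. The operator $\pi_\zeta$ preserves order and contracts $L^2(B,dy)$, so the bracketing bound is uniform in $\zeta$. Apply the maximal inequality and then let $\zeta\to0$. This yields

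$$n\operatorname{disc}(\omega)^2+P_n\omega^2\le P\omega^{\circ2}+o_p(1). \tag{S.7}$$

In particular $\operatorname{disc}(\omega)\to_p0$. Indicators of cells are finite signed sums of indicators from $\mathcal E$. Hence

$$P_n(\omega\,\pi_\zeta\omega^\circ)\to_p\int_B\omega^\circ=P\omega^{\circ2}.$$

The weights are bounded, and $P|\omega^\circ-\pi_\zeta\omega^\circ|\to0$ as $\zeta\to0$. It follows that $P_n(\omega\omega^\circ)\to_pP\omega^{\circ2}$. So $P_n\omega^2=P_n(\omega-\omega^\circ)^2+P\omega^{\circ2}+o_p(1)$. Substituting this in (S.7) proves both claims. □

### S4. Proof of Theorem 3

*Step 1: a model on the net.* Choose $\theta^*\in\mathcal N_K$ within $\lambda$ of $\theta$, and label it accordingly. Let $(T_i^*,\delta_i^*)$ be generated from $\theta^*$ with the same covariates and latent variables as the data.

The separations are Lipschitz in the slopes on $\Theta_K$. Also $\int_W|h_k-h_k^*|\le L\lambda$, because $\int|1\{T>t\}-1\{T^*>t\}|\,dt=|T-T^*|$. For small $\lambda$, the starred model therefore satisfies R1 and R2 with $2A$ in place of $A$.

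By R3, $E|T-T^*|\le L\lambda$. We claim that also $P(\delta\ne\delta^*)\le L\lambda$. Fix the latent variables, and put $u=\beta_\kappa-\gamma_\kappa$ and $u^*=\beta_\kappa^*-\gamma_\kappa^*$. Let $y$ be the projection of $Z$ on their span. If $\delta\ne\delta^*$, then

$$|u^\top y+\varepsilon-\eta|\le2\lambda|y|.$$

Since $|u|\ge1/A$, the part of this set with $2^{i-1}\le1+|y|<2^i$ has volume at most $L\lambda4^i$. The density there is at most $L16^{-i}$. Summing over $i\ge1$ proves the claim.

Put

$$V=\frac1n\sum_i\big[\min(|T_i-T_i^*|,1)+1\{\delta_i\ne\delta_i^*\}\big].$$

By Hoeffding's inequality,

$$P\{V>L(\lambda+\sqrt{x/n})\}\le e^{-x}. \tag{S.8}$$

The members of $\mathcal F$ are uniformly bounded and uniformly Lipschitz in $t$. For every $Q$, replacing the data by the starred data thus changes $\hat M\Psi$ by at most $LV$.

*Step 2: pairwise comparisons.* For $\theta'\in\mathcal N$, use the $Q$ attached to the pair $\theta^*,\theta'$. Let $\xi(\theta')$ be the supremum in (S.6) for the starred data, and put $\operatorname{err}(\theta')=L\{V+\xi(\theta')\}$. Apply Lemmas S1 and S3 to the starred model. They give

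$$D(\theta^*\mid\theta')\le\operatorname{err}(\theta'),\qquad D(\theta'\mid\theta^*)\ge\begin{cases}c_1-\operatorname{err}(\theta'),&K'<K,\\ c_1\operatorname{dist}(\theta^*,\theta')-\operatorname{err}(\theta'),&K'=K.\end{cases} \tag{S.9}$$

Count the possible supports and apply the volume bound within each. For $u\ge\lambda$, the logarithm of the number of points of $\mathcal N_{K'}$ in a ball of radius $u$ is at most

$$2\bar Ks\{\log(ed/s)+\log(3u/\lambda)\}\le2\bar Kn\lambda^2\{1+\log(3u/\lambda)\}. \tag{S.10}$$

*Step 3: the order.* By (S.10) with $u=2A$, $\log|\mathcal N|\le Ln\lambda^2\log(1/\lambda)$. This is negligible against $n\lambda$ for small $\lambda$. Also $\lambda\ge n^{-1/2}$. By (S.6), (S.8) and a union bound,

$$\max_{\theta'\in\mathcal N}\operatorname{err}(\theta')\le\sqrt\lambda$$

outside an event of probability at most $Le^{-cn\lambda}\le Le^{-c\sqrt n}$. If $2\sqrt\lambda<c_1$, (S.9) then shows that $\theta^*$ passes the criterion defining $\hat K$ and that no configuration of smaller order does. Hence $\hat K=K$.

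*Step 4: the rate.* Put $u=L_1(\lambda+\sqrt{x/n})$ with $L_1$ large. By (S.8), the contribution of $V$ to $\operatorname{err}$ is below $c_1u/4$ with probability at least $1-e^{-x}$.

Consider $\theta'\in\mathcal N_K$ with $2^iu\le\operatorname{dist}(\theta^*,\theta')<2^{i+1}u$. By (S.6), the contribution of $\xi(\theta')$ exceeds $c_12^iu/4$ with probability at most $2\exp(-c_2n4^iu^2)$. By (S.10), for $L_1$ large there are at most $\exp(c_2n4^iu^2/2)$ such points. Summing over $i\ge0$ gives a total probability of at most $Le^{-x}$.

Outside these events, (S.9) gives $D(\theta^*\mid\theta')<D(\theta'\mid\theta^*)$ whenever $\operatorname{dist}(\theta^*,\theta')\ge u$. If $\hat K=K$, the radius (2.3) of $\theta^*$ is therefore less than $u$, and so is that of $\hat\theta$. One of $\theta^*,\hat\theta$ belongs to the set in (2.3) for the other. Hence $\operatorname{dist}(\hat\theta,\theta^*)<u$, which proves (a).

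For (b), take $x=nt_n^2/(4L^2)$ in (a). This tends to infinity, so with probability tending to one every coordinate error is at most $t_n$.

*Step 5: the lower bound.* Fix a model satisfying C1 with $\lfloor s/2\rfloor$-sparse slopes, $Z\sim N(0,I_d)$ and standard bivariate normal errors. For example, take $K=1$, $\gamma_1=0$ and $\beta_1$ a coordinate vector. By Proposition 1(ii), it satisfies R1–R3 with $A/2$ when $A$ is large.

There is a $1/2$-separated set of $\lfloor s/2\rfloor$-sparse unit vectors whose log cardinality is at least $cs\log(ed/s)$; see Raskutti, Wainwright and Yu (2011). Add $c_3\lambda$ times these vectors to $\beta_1$. By the continuity argument of Step 1, the resulting models lie in $\mathcal P$.

With $(\kappa,Y,C,Z)$ observed, their pairwise Kullback–Leibler divergences are at most $2c_3^2n\lambda^2=2c_3^2s\log(ed/s)$. For small $c_3$, the testing bounds in Tsybakov (2009, Theorems 2.2 and 2.5) give (c). □

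### S5. Proof of Theorem 4

*Choice of $q_0$.* The coefficients in (2.2) are smooth functions of $\theta$ on $\{\beta_k\ne\gamma_k\text{ for all }k\}$. Suppose a direction $v\ne0$ lay in the kernel of $\Gamma$ for every $q$. By density, the derivative of $g(\cdot,\psi)$ along $v$ would vanish at $\theta$ for every $\psi\in\mathcal T$. Then $\Delta(\theta+\epsilon v)=O(\epsilon^2)$, contradicting Lemma S3.

The kernels decrease with $q$, so $\Gamma$ has full column rank from some $q$ on. Then $\theta$ is the only zero of $g$ in an open neighbourhood that does not depend on larger $q$.

Remove this neighbourhood and its relabellings from $\Theta_K$. On the remaining set, and on each $\Theta_{K'}$ with $K'<K$, the zero sets of $g$ are compact and decrease with $q$. Their intersection is empty by Lemma S3. They are therefore empty for all $q\ge q_0$, for some $q_0$.

*Limit of the moments.* Each $\Psi_{\theta'}$ is a linear combination of finitely many fixed functions, with coefficients smooth in $\theta'$. By Lemma S4, $\hat g$ and its first derivatives converge uniformly in probability to $g$ and its first derivatives.

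Put $f(z)=E(\Psi_\theta\mid Z=z)$. By Lemma S1, (S.5) and Lemma S5,

$$\sqrt n\,\hat g(\theta)=\sqrt n\,P_n\{\omega(\Psi_\theta-f)\}+o_p(1).$$

Replacing $\omega$ by $\omega^\circ$ introduces an error that is centred given the covariates. Its conditional variance is at most $LP_n(\omega-\omega^\circ)^2$, which tends to zero. The central limit theorem now gives $\sqrt n\,\hat g(\theta)\to_d\xi_0\sim N(0,\Sigma)$.

*Part (a).* Uniform convergence and uniqueness of the zero give $\tilde\theta\to_p\theta$ after relabelling, and hence $\hat\Gamma\to_p\Gamma$. Since $\theta$ is interior, $\hat\Gamma^\top\hat g(\tilde\theta)=0$ with probability tending to one. A first-order expansion yields

$$\sqrt n(\tilde\theta-\theta)\to_d-\Gamma^+\xi_0,\qquad n|\hat g(\tilde\theta)|^2\to_d|(I-\Gamma\Gamma^+)\xi_0|^2.$$

It remains to treat $\hat\Sigma$. Averaging within cells is an orthogonal projection in the empirical norm, of rank $O(\zeta_n^{-d})=o(n)$. Applied to $\Psi_\theta-f$, it gives a vector of expected squared norm $o(1)$. Applied to $f$, it reproduces $f$ up to $o_p(1)$, as one sees by approximating $f$ on $B$ in $L^2(P)$ by uniformly continuous functions. Also $\Psi_{\tilde\theta}-\Psi_\theta\to_p0$ uniformly.

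Thus $\hat r_i$ differs from the $i$th value of $\Psi_\theta-f$ by $o_p(1)$ in the empirical norm. With Lemma S5 and the boundedness of the weights, this gives $\hat\Sigma\to_p\Sigma$.

If $(I-\Gamma\Gamma^+)\Sigma\ne0$, the limiting distribution function of the test statistic is continuous and strictly increasing on $(0,\infty)$. The estimated quantile is then consistent, and the level tends to $\alpha$.

*Part (b).* If $K_0<K$, then $|g|$ is bounded away from zero on $\Theta_{K_0}$. So the statistic exceeds $cn$ with probability tending to one. The critical value is bounded, because $\hat\Sigma$ is bounded and $I-\hat\Pi$ is a contraction. □

## REFERENCES

ABBRING, J. H. and VAN DEN BERG, G. J. (2003). The identifiability of the mixed proportional hazards competing risks model. *J. R. Stat. Soc. Ser. B* **65** 701–710.

BIRGÉ, L. (2006). Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Ann. Inst. Henri Poincaré Probab. Stat.* **42** 273–325.

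DIACONIS, P. and SHAHSHAHANI, M. (1984). On nonlinear functions of linear combinations. *SIAM J. Sci. Statist. Comput.* **5** 175–191.

GUMBEL, E. J. (1961). Bivariate logistic distributions. *J. Amer. Statist. Assoc.* **56** 335–349.

HANSEN, L. P. (1982). Large sample properties of generalized method of moments estimators. *Econometrica* **50** 1029–1054.

HECKMAN, J. J. and HONORÉ, B. E. (1989). The identifiability of the competing risks model. *Biometrika* **76** 325–330.

HIRSHBERG, D. A. and WAGER, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* **49** 3206–3227.

HUNTER, D. R., WANG, S. and HETTMANSPERGER, T. P. (2007). Inference for mixtures of symmetric distributions. *Ann. Statist.* **35** 224–251.

HUNTER, D. R. and YOUNG, D. S. (2012). Semiparametric mixtures of regressions. *J. Nonparametr. Stat.* **24** 19–38.

KITAMURA, Y. and LAAGE, L. (2018). Nonparametric analysis of finite mixtures. arXiv:1811.02727.

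LEE, S. and LEWBEL, A. (2013). Nonparametric identification of accelerated failure time competing risks models. *Econometric Theory* **29** 905–919.

LIU, X. (2026). What do survival data identify about individuals? Latent mechanisms and sharp identified sets. arXiv:2603.24276.

MA, Y., WANG, S., XU, L. and YAO, W. (2021). Semiparametric mixture regression with unspecified error distributions. *TEST* **30** 429–444.

RASKUTTI, G., WAINWRIGHT, M. J. and YU, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* **57** 6976–6994.

ROWLEY, M. et al. (2015). Practical survival analysis tools for heterogeneous cohorts and informative censoring. arXiv:1511.06849.

SHIH, J.-H., LO, S. M. S. and WILKE, R. A. (2026). Nonparametric regression with dependent censoring or competing risks. arXiv:2603.22914.

SHOKOOHI, F., KHALILI, A., ASGHARIAN, M. and LIN, S. (2019). Capturing heterogeneity of covariate effects in hidden subpopulations in the presence of censoring and large number of covariates. *Ann. Appl. Stat.* **13** 444–465.

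TSIATIS, A. (1975). A nonidentifiability aspect of the problem of competing risks. *Proc. Natl. Acad. Sci. USA* **72** 20–22.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

VAN BAARDEWIJK, J. et al. (2013). Generic solution of the heterogeneity-induced competing risk problem in survival analysis. arXiv:1307.0199.

VAN DER VAART, A. W. (1998). *Asymptotic Statistics*. Cambridge Univ. Press, Cambridge.

ZHANG, L., MA, R., CAI, T. T. and LI, H. (2020). Estimation, confidence intervals, and large-scale hypotheses testing for high-dimensional mixed linear regression. arXiv:2011.03598.
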